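# VOLUME ESTIMATES FOR THE CONVERGENCE DOMAIN OF THE PERTURBED NEWTON METHOD AT 2-REGULAR SINGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov and Solodov proved that a suitably perturbed Newton method converges to a singular solution from a starlike, asymptotically dense set, if the mapping is smooth enough and 2-regular in a null direction of its Jacobian. Under the same assumptions, we bound the volume that this set misses. When the perturbation is of third order across the range of the Jacobian, the missed fraction of a ball of radius $r$ is $O(r^\gamma)$ with $\gamma=1/(m(m+2))$, where $m$ is the corank. If $m$ is smaller than the dimension $n$, this exponent is optimal up to a factor less than 2. The exact worst-case exponent is $1/2$ for $m=1<n$, $1/6$ for $m=2<n$, and $1/n$ for $m=n\ge2$. For almost every second derivative, any $\gamma<1/2$ is valid.

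**Key words:** nonlinear equation; perturbed Newton method; singular solution; 2-regularity; starlike domain of convergence; volume estimate.

**AMS subject classifications.** 65H10, 65J15, 49M15.

## 1 Introduction

Let $\bar x$ be a solution of the system

$$\Phi(x)=0,\tag{1.1}$$

with $\Phi:\mathbb R^n\to\mathbb R^n$. The *perturbed Newton method* (pNM) moves from $x$ to $x+\xi$, where

$$\Phi(x)+\Phi'(x)\xi=\omega(x).\tag{1.2}$$

The choice $\omega\equiv0$ gives the *Newton method* (NM). We study the singular case, in which the corank $m=\dim\ker\Phi'(\bar x)$ is positive.

In this case the iteration can break down arbitrarily close to $\bar x$. Suppose, however, that $\Phi$ is smooth enough and 2-regular in some direction in $\ker\Phi'(\bar x)$. Griewank [3, Theorem 6.1] showed that the NM then converges with ratio $1/2$ from a starlike domain of Lebesgue density one at $\bar x$. Izmailov, Kurennoy and Solodov [4] obtained convergence of the pNM from a truncated cone. Izmailov and Solodov [5, Theorem 2.1(c)] enlarged the cone to a starlike, asymptotically dense set, under one more condition on $\omega$. Related results concern inexact steps [6], semismooth derivatives [2, 8], and Broyden's method preceded by a Newton-like step [7].

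Density statements do not say how fast the proportion of unsuccessful starting points decays as one approaches $\bar x$. The domain in [3] has an explicit boundary function, from which some rate could be extracted for the NM. We know of no earlier study of the best possible rate, with or without perturbations.

We keep the assumptions of [5, Theorem 2.1(c)], recalled in Section 2, and add a volume estimate to its conclusion. The estimate is simplest when the component of $\omega(x)$ orthogonal to $\operatorname{im}\Phi'(\bar x)$ is $O(\|x-\bar x\|^3)$. The convergence domain then misses a fraction $O(r^\gamma)$ of the ball of radius $r$ around $\bar x$, with the following exponents.

| Case | Exponent proved | No larger exponent holds in general than |
|---|---|---|
| $m=1<n$ | $1/2$ | $1/2$ |
| $m=2<n$ | $1/6$ | $1/6$ |
| $3\le m<n$ | $1/(m^2+2m)$ | $2/(m^2+5m-2)$ |
| $m=n\ge2$ | $1/n$ | $1/n$ |
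| $m\ge2$, almost every $\Phi''(\bar x)$ | any $\gamma<1/2$ | $1/2$ |

The exact exponent for $3\le m<n$ remains open. Its order $m^{-2}$ cannot be improved even for the unperturbed NM and $C^\infty$ mappings.

Section 2 contains the assumptions and auxiliary estimates. The main theorem is proved in Section 3, and Section 4 gives the examples behind the last column. Section 5 treats transformations of variables and of equations.

We close with notation. Throughout, $\bar x=0$ and norms of vectors are Euclidean. The closed ball of radius $r$ around $0$ is $U_r$, and $\Sigma$ is the unit sphere. A set $S$ is *starlike* if $tS\subset S$ for $t\in(0,1]$. It is *asymptotically dense* if, in addition, the directions of the open rays from $0$ that meet $S$ form an open dense subset of $\Sigma$. We put

$$\mu_S(r)=\operatorname{vol}(U_r\setminus S)/\operatorname{vol}U_r.$$

A *form* is a homogeneous real polynomial. The letters $c$ and $C$ denote small and large positive constants, which may change from line to line. They depend on the problem data, but not on the points, directions or radii considered.

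## 2 Preliminaries

Let $A=\Phi'(0)$, $N=\ker A$ and $Y=(\operatorname{im}A)^\perp$, and let $\Pi$ be the orthogonal projector onto $Y$. Write $x=x_1+x_2$ with $x_1\in N^\perp$ and $x_2\in N$. We assume the following, with all asymptotic relations taken as $x\to0$.

**(A1)** $\Phi$ is differentiable near $0$, $\Phi(0)=0$, $m=\dim N\ge1$, and for a symmetric bilinear mapping $T:\mathbb R^n\times\mathbb R^n\to Y$,
$$\Phi'(x)=A+O(\|x\|),\qquad \Pi\Phi'(x)=T[x,\cdot]+O(\|x\|^2).$$

**(A2)** The operator $B(x)=T[x,\cdot]|_N:N\to Y$ is nonsingular for some $x\in N$.

**(A3)** $\omega(x)=O(\|x\|^2)$, $\ \Pi\omega(x)=O(\|x\|\|x_1\|+\|x\|^3)$, and $\Pi\omega(x)=o(\|x\|^2)$.

If $\Phi$ is twice differentiable near $0$ and $\Phi''(x)-\Phi''(0)=O(\|x\|)$, as in [5], then (A1) holds with $T=\Pi\Phi''(0)$. Condition (A2) is 2-regularity in a null direction, and (A3) consists of conditions (2.2), (2.5) and (2.6) of [5]. The last part of (A3) means that

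$$\nu(r)=\sup_{0<\|x\|\le r}\|\Pi\omega(x)\|/\|x\|^2\to0\quad\text{as }r\to0.$$

We call $x^0$ *good* if it uniquely defines a pNM sequence $\{x^k\}$ and $2^kx^k$ tends to a nonzero limit. In particular, $x^k\to0$ and $\|x^{k+1}\|/\|x^k\|\to1/2$.

Fix orthonormal bases in $N$ and $Y$, and set

$$H(x)=\tfrac12T[x,x],\qquad D(x)=\det B(x),\qquad P(x)=(\operatorname{adj}B(x))H(x).$$

Thus $D$ is a form of degree $m$, and $P$ is an $N$-valued form of degree $m+1$. If $D(x)\ne0$, let

$$\pi(x)=B(x)^{-1}H(x)=P(x)/D(x),\qquad \beta(x)=1+\|B(x/\|x\|)^{-1}\|.$$

For $v\in N$ we have $P(v)=D(v)v/2$. Hence (A2) implies that

$$\Omega=\{\theta\in\Sigma\mid D(\theta)D(P(\theta))\ne0\}$$

is open, dense and of full measure in $\Sigma$.

We follow the two-stage scheme of [3], also used in [5]: the first step lands near $\pi(x^0)\in N$, and the later iterates stay near $N$. The set $\Omega$ appears in those works as well. What we need in addition is the dependence of the estimates on the direction. The first lemma is a uniform variant of the step estimates in [3, 4].

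**Lemma 2.1** *Under (A1)–(A3), there exist $c_0,C_0>0$ with the following property. Let $a,x\in\mathbb R^n$, $D(a)\ne0$, $s=\|a\|$, and*
$$\varepsilon=s+\|x-a\|/s+\|\Pi\omega(x)\|/s^2.$$
*If $\varepsilon\beta(a)\le c_0$, then the pNM iterate $y$ following $x$ is uniquely defined, and*
$$\|y_1\|\le C_0s(s+\|\pi(a)\|),\qquad \|B(a)(y_2-\pi(a))\|\le C_0\varepsilon s(s+\|\pi(a)\|).\tag{2.1}$$

**Proof.** Since $\beta\ge1$, a small $c_0$ ensures that $s$ is small and $\|x\|\le2s$. Equation (1.2) reads $\Phi'(x)y=g$, where $g=\Phi'(x)x-\Phi(x)+\omega(x)$. By (A1), (A3) and the mean-value inequality,

$$g=O(s^2),\qquad \Pi g=H(a)+O(\varepsilon s^2),\qquad \Pi\Phi'(x)=T[a,\cdot]+O(\varepsilon s).$$

Suppose that $\Phi'(x)y=\tau g$ with $\tau\in\{0,1\}$. Using first $\|y_1\|\le C\|Ay\|$, and then applying $\Pi$, we get

$$\|y_1\|\le Cs(\tau s+\|y\|),\qquad \|B(a)(y_2-\tau\pi(a))\|\le C\varepsilon s(\tau s+\|y\|).\tag{2.2}$$

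For small $c_0$, it follows that $\|y-\tau\pi(a)\|\le(\tau s+\|y\|)/2$. With $\tau=0$ this shows that $\Phi'(x)$ is nonsingular. With $\tau=1$ it gives $\|y\|\le s+2\|\pi(a)\|$, and (2.2) yields (2.1). ∎

Let $w\in N$ be a unit vector. A pair $(\rho,\sigma)$ with $0<\sigma\le\rho\le1/4$ is called *admissible for $w$* if a point $x^0$ is good whenever, for some $s>0$,

$$\|x^0_2/s-w\|\le\rho,\qquad s+\|x_1^0\|/s\le\sigma.\tag{2.3}$$

We say that the *pure power case* holds if $m\ge2$ and $D|_N$ is a constant multiple of $\ell^m$, where $\ell$ is a linear form on $N$ with $\|\ell\|=1$.

**Lemma 2.2** *Under (A1)–(A3), there exists $c_1>0$ such that the following hold for every unit $w\in N$ with $D(w)\ne0$.*

*(a) Let $0<\rho\le1/4$ and $b\ge1$. If $\|B(v)^{-1}\|\le b$ for all $v\in N$ with $\|v-w\|\le2\rho$, then $(\rho,c_1\rho/b)$ is admissible for $w$.*

*(b) In the pure power case, $(|\ell(w)|/4,\ c_1|\ell(w)|^m)$ is admissible for $w$.*

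Item (b) gains a factor $|\ell(w)|$ over what (a) and Cramer's rule give. The gain comes from the symmetry of $T$, in the spirit of the standard proof of Wang's theorem [11] on quadratic mappings with constant Jacobian determinant.

**Proof.** We begin with an observation for the pure power case. Let $v\in N\setminus\{0\}$ satisfy $\ell(v)=0$, and let $y$ be a column of $\operatorname{adj}B(v)$. Then $B(y)v=B(v)y=0$. Hence $D(y)=0$, that is, $\ell(y)=0$. So the entries of $\ell\circ\operatorname{adj}B(v)$ are divisible by $\ell(v)$, and

$$\|\ell\circ B(v)^{-1}\|\le C|\ell(v)|^{1-m}\quad\text{for }v\in N,\ \|v\|\le2,\ \ell(v)\ne0.\tag{2.4}$$

For (a), let $W=\{v\in N\mid\|v-w\|\le2\rho\}$. For (b), let

$$W=\{v\in N\mid\|v-w\|\le1/2,\ |\ell(v)|\ge|\ell(w)|/2\},\qquad b=C|\ell(w)|^{-m}.$$

In both cases $\|B(v)^{-1}\|\le b$ on $W$. Let $x^0$ satisfy (2.3), and put

$$w^k=2^kx_2^k/s,\qquad \alpha_k=2^k\|x_1^k\|/s,\qquad \eta=s+\alpha_0.$$

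Then $b\eta\le Cc_1$. We show by induction that $x^k$ is uniquely defined, $w^k\in W$, and $\alpha_k\le(1+14C_0)2^{-k}\eta$. This is true for $k=0$. Assume it for all $j\le k$.

Apply Lemma 2.1 to $x=x^j$ and $a=x_2^j$. Here $\pi(a)=a/2$ and $1/2\le2^j\|a\|/s\le3/2$. Also $\beta(a)\le Cb$, and $\varepsilon\le C2^{-j}\eta$ by the second relation in (A3). The lemma is therefore applicable for small $c_1$, and gives

$$\alpha_{j+1}\le14C_02^{-(j+1)}s,\qquad \|B(w^j)(w^{j+1}-w^j)\|\le C2^{-j}\eta.\tag{2.5}$$

Summation yields $\|w^{k+1}-w^0\|\le Cb\eta$. For small $c_1$, this is at most $\rho$ in (a) and at most $1/4$ in (b). In (b), relations (2.4) and (2.5) also give

$$|\ell(w^{k+1}-w^0)|\le C|\ell(w)|^{1-m}\eta\le|\ell(w)|/4.$$

Thus $w^{k+1}\in W$, and the induction is complete. By (2.5), $\alpha_k\to0$ and $w^k$ converges to a point of $W$. As $0\notin W$, the point $x^0$ is good. ∎

**Lemma 2.3** *Under (A1)–(A3), for each $M\ge0$ there exists $c_2>0$ with the following property. Let $\theta\in\Omega$ and $\pi=\pi(\theta)$, let $(\rho,\sigma)$ be admissible for $w=\pi/\|\pi\|$, and set*
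$$\kappa(\theta)=\left(1+\frac1{\|\pi\|}\right)\frac{\beta(\theta)}\rho+\left(\|\pi\|+\frac1{\|\pi\|}\right)\frac1\sigma.\tag{2.6}$$
*If $r>0$, $\|x-r\theta\|\le Mr^2$ and $(r+\nu(\|x\|))\kappa(\theta)\le c_2$, then $x$ is good.*

**Proof.** Let $\eta=r+\nu(\|x\|)$. Since $\kappa(\theta)\ge\beta(\theta)\ge1$, for small $c_2$ Lemma 2.1 applies with $a=r\theta$ and $\varepsilon\le C\eta$. With $s=r\|\pi\|$, the next iterate $y$ satisfies

$$\|y_2/s-w\|\le C\eta\beta(\theta)(1+1/\|\pi\|)\le\rho,\qquad s+\|y_1\|/s\le Cr(\|\pi\|+1/\|\pi\|)\le\sigma.$$

Hence $y$ is good, and so is $x$. ∎

Let $\mathcal W_\gamma$ be the class of measurable $f\ge0$ on $\Sigma$ for which $\{f\ge1/t\}$ has measure $O(t^\gamma)$ as $t\to0$. This class is closed under sums, and it contains every $f\ge0$ with $f^\gamma$ integrable. If $g\ge0$ is positively homogeneous of positive degree, then $\operatorname{vol}\{x\in U_1\mid g(x)\le t\}=O(t^\gamma)$ implies $1/g\in\mathcal W_\gamma$.

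Item (a) of the next lemma is classical, and item (b) combines two known results.

**Lemma 2.4** *Let $F$ be a nonzero form of degree $K\ge1$ on $\mathbb R^n$.*

*(a) We have $\operatorname{vol}\{x\in U_1\mid|F(x)|\le t\}=O(t^{1/K})$. In particular, $1/|F|\in\mathcal W_{1/K}$.*

*(b) Suppose that the restriction of $F$ to some subspace of dimension at least 2 is nonzero, and that its irreducible factors have multiplicities at most $k$. Then $1/|F|\in\mathcal W_\gamma$ for $0<\gamma<\min\{1/k,2/K\}$.*

**Proof.** (a) Take a unit $e$ with $F(e)\ne0$. On any line parallel to $e$ we have $F(y+se)=F(e)\prod_i(s-s_i)$. So $|F|\le t$ forces $s$ to lie within $Ct^{1/K}$ of some $s_i$. Fubini's theorem gives the claim.

(b) Let $f$ be the product of the distinct irreducible factors of the restriction, and choose $e$ in the subspace with $f(e)\ne0$. The discriminant of $s\mapsto f(y+se)$ is a nonzero polynomial in $y$. Hence there is a plane $L$ on which $f$ has distinct complex linear factors, and those of $F|_L$ have multiplicities at most $k$. In polar coordinates one sees that $|F|^{-2\gamma}$ is locally integrable on the complexification of $L$ if $\gamma k<1$ and $\gamma K<2$.

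Let $c_{\mathbb C}(F)$ be the supremum of the $\gamma$ for which $|F|^{-2\gamma}$ is integrable near $0$ in the complexified space. Let $c_{\mathbb R}(F)$ be the same supremum for $|F|^{-\gamma}$ on $\mathbb R^n$. By homogeneity, integrability near $0$ is equivalent to local integrability everywhere. It is known that $c_{\mathbb C}(F)\ge c_{\mathbb C}(F|_L)$ [1, Proposition 2.2] and $c_{\mathbb R}(F)\ge c_{\mathbb C}(F)$ [9, Corollary 2]. Thus $|F|^{-\gamma}$ is integrable on $U_1$, and hence on $\Sigma$. ∎

## 3 Volume of the convergence domain

**Theorem 3.1** *Let (A1)–(A3) hold. In each of the cases below, there exists a starlike, asymptotically dense Borel set $S$ of good starting points such that*
$$\mu_S(r)=O\big((r+\nu(r))^\gamma\big)\quad\text{as }r\to0.\tag{3.1}$$

*(a) $\gamma=1/(m(m+2))$, with no further assumptions.*

*(b) $\gamma=1/2$ if $m=1$, and $\gamma=1/6$ if $m=2$.*

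*(c) $\gamma=1/n$ if $m=n\ge2$.*

*(d) $\gamma$ is any number in $(0,1/2)$, if $T$ lies outside a set of Lebesgue measure zero that depends only on $N$ and $Y$.*

We make two comments before the proof. Without (3.1) and the existence of $\lim2^kx^k$, the conclusion is that of [5, Theorem 2.1(c)]. If $\Pi\omega(x)=O(\|x\|^3)$, and in particular for the NM, (3.1) becomes $\mu_S(r)=O(r^\gamma)$.

**Proof.** Suppose that admissible pairs have been chosen so that $\kappa\le C\bar\kappa$ on $\Omega$, where $\bar\kappa\in\mathcal W_\gamma$ is finite and continuous on $\Omega$. For a small $c>0$, put

$$S=\{r\theta\mid\theta\in\Omega,\ r>0,\ (r+\nu(r))\bar\kappa(\theta)\le c\}.\tag{3.2}$$

Its points are good by Lemma 2.3. Since $r+\nu(r)$ is nondecreasing and tends to $0$ with $r$, the set $S$ is starlike and meets exactly the rays with directions in $\Omega$. A nonzero point of $U_r\setminus S$ has its direction outside $\Omega$ or in $\{\bar\kappa>c/(r+\nu(r))\}$. This gives (3.1). It remains to find $\bar\kappa$.

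On $\Omega$, the forms $D$ and $P$ are bounded, $\beta\le C/|D|$, and $\|\pi\|=\|P\|/|D|$. As $\sigma\le\rho$, we obtain

$$\kappa\le\frac C\sigma\left(\frac1{|D|}+\frac1{\|P\|}\right)\le\frac C{\sigma|D|\|P\|},\qquad w=\pm\frac P{\|P\|}.\tag{3.3}$$

Here and below, omitted arguments equal $\theta$.

*Item (a).* The case $m=1$ follows from item (b), so let $m\ge2$. In the pure power case, Lemma 2.2(b) allows $\sigma=c|D(w)|$. Then (3.3) gives $\kappa\le C/|D\cdot(D\circ P)|$. The denominator has degree $m(m+2)$, and Lemma 2.4(a) applies.

Otherwise, write $D|_N=\pm\prod_jf_j^{k_j}$, with pairwise nonproportional irreducible forms $f_j$ of degrees $d_j$. Take $\rho=c\min_j|f_j(w)|$. If $v\in N$ and $\|v-w\|\le2\rho$, then $|f_j(v)|\ge|f_j(w)|/2$ for all $j$, so $\|B(v)^{-1}\|\le C/|D(w)|$. Lemma 2.2(a) therefore allows

$$\sigma=c|D(w)|\min_j|f_j(w)|.\tag{3.4}$$

By (3.3),

$$\kappa\le C\sum_j1/|F_j|,\qquad F_j=D\cdot(D\circ P)\cdot(f_j\circ P).$$

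We have $\deg F_j=m+(m+d_j)(m+1)<2m(m+2)$. On $N$, the form $F_j$ is a nonzero multiple of $D^{m+d_j+2}f_j$. The multiplicity of $f_i$ in this product is at most

- $(m-d_j)(m+d_j+2)$ if $i\ne j$, since then $k_i\le m-d_j$;
- $(m-1)(m+3)+1$ if $i=j$ and $d_j=1$, since the pure power case is excluded;
- $m(m+2)/2+m+1$ if $i=j$ and $d_j\ge2$, since $k_jd_j\le m$.

All three numbers are less than $m(m+2)$. By Lemma 2.4(b), $1/|F_j|\in\mathcal W_{1/(m(m+2))}$.

*Item (b).* If $D$ has no zeros in $N\setminus\{0\}$, then $\rho$ and $\sigma$ can be taken constant. By (3.3) and Lemma 2.4(a), we may use $\bar\kappa=1/|D|+1/\|P\|\in\mathcal W_{1/(m+1)}$. This settles $m=1$, and also $m=2$ with $D|_N$ definite.

Now let $m=2$ and $D|_N=\ell_1\ell_2$, with real linear forms $\ell_i$. We may take $\sigma=c\min_i\ell_i(w)^2$. This follows from Lemma 2.2(b) if the $\ell_i$ are proportional, and from (3.4) otherwise. Let $p_i=\ell_i\circ P$, which is a nonzero cubic form. The first inequality in (3.3) gives

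$$\kappa\le C\sum_{i=1}^2\left(\frac1{p_i^2}+\frac{\|P\|^2}{|D|p_i^2}\right).$$

By Lemma 2.4(a), $1/p_i^2\in\mathcal W_{1/6}$. By symmetry, it remains to show that $\|P\|^2/|F|\in\mathcal W_{1/6}$, where $F=Dp_1^2$ has degree 8.

If the $\ell_i$ are not proportional, then $F|_N=\ell_1^5\ell_2^3/4$, and Lemma 2.4(b) applies. That lemma also applies if all irreducible factors of $F$ on $\mathbb R^n$ have multiplicity at most 5. So we may assume that a linear form $\lambda$ on $\mathbb R^n$ divides $F$ at least six times.

Suppose first that $F=\lambda^6G$, where $\lambda$ does not divide the quadratic form $G$. Choose $e\in\ker\lambda$ with $G(e)\ne0$. On each line parallel to $e$, the form $\lambda$ is constant, and $\{x\in U_1\mid|F(x)|\le t\}$ has length at most $C\min\{1,t^{1/2}|\lambda|^{-3}\}$. Integration over these lines gives the volume $O(t^{1/6})$, as required.

Suppose next that $\lambda^7$ divides $F$. Then $\lambda^3$ divides $p_1$, and $\lambda$ divides $D$. We claim that $\lambda$ divides $P$. Assume not, and let $e$ span $\ker\ell_1\subset N$. On $\ker\lambda$, the vector $P(x)$ is a multiple of $e$ that is not identically zero, while $B(x)P(x)=D(x)H(x)=0$. Hence $B(x)e=0$ on $\ker\lambda$. So $B(x)e=\lambda(x)z$ for some $z\in Y$, and $z\ne0$ by (A2).

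Take $e$ and $z$ as the second basis vectors of $N$ and $Y$. This changes $D$ and $P$ only by a constant factor. With $\partial$ denoting the derivative along the first basis vector of $N$, we get

$$B=\begin{pmatrix}\partial H_1&0\\ \partial H_2&\lambda\end{pmatrix},\qquad P=\begin{pmatrix}\lambda H_1\\ H_2\,\partial H_1-H_1\,\partial H_2\end{pmatrix}.$$

The first component of $P$ is proportional to $p_1$. So $H_1$ is a multiple of $\lambda^2$, and $\lambda$ divides both components of $P$. This contradiction proves the claim. Consequently $\|P\|^2/|F|\le C/|F/\lambda^2|$. Since $F/\lambda^2$ is a form of degree 6, Lemma 2.4(a) completes this case.

*Item (c).* Here $N=\mathbb R^n$, and no separate first step is needed. If $(\rho,\sigma)$ is admissible for $\theta$, then $r\theta$ is good for $0<r\le\sigma$, by (2.3) with $s=r$. So we may use (3.2) with $\bar\kappa=1/\sigma$. In the pure power case, $\sigma=c|D(\theta)|$, and Lemma 2.4(a) gives the result. We now exclude that case.

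Choose a finite set $\mathcal E$ of unit vectors with $D(e)\ne0$, such that no nonzero form of degree at most $n$ vanishes on $\mathcal E$. For $e\in\mathcal E$, let $\delta_e(x)$ be the smallest modulus of a complex root of $s\mapsto D(x+se)$. The function $\delta=\min_e\delta_e$ is continuous and bounded on $\Sigma$, and positive on $\Omega$.

Write $D(\theta+h)=\sum_kD_k(h)$, where $D_k$ is a form of degree $k$ in $h$. Factoring $D(\theta+se)$ shows that $|D_k(e)|\le\binom nk|D(\theta)|\delta^{-k}$ for $e\in\mathcal E$. By equivalence of norms on the space of forms of degree $k$,

$$|D_k(h)|\le C|D(\theta)|(\|h\|/\delta)^k.$$

Thus, with $\rho=c\delta$, we have $|D(\theta+h)|\ge|D(\theta)|/2$ for $\|h\|\le2\rho$. Lemma 2.2(a) allows $\sigma=c\delta|D(\theta)|$. It therefore suffices to prove, for each $e\in\mathcal E$, that

$$\operatorname{vol}\{x\in U_1\mid\delta_e(x)|D(x)|\le t\}=O(t^{1/n}).\tag{3.5}$$

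For $y\perp e$, let $s_1,\dots,s_n$ be the roots of $s\mapsto D(y+se)$, and let $\Delta(y)$ be the diameter of the set of these roots. At $x=y+se$ we have $\delta_e(x)=\min_i|s-s_i|$, and $|s-s_i|\ge\Delta(y)/2$ for some $i$. Hence

$$\delta_e(x)|D(x)|\ge c\,\Delta(y)\min_i|s-s_i|^n.$$

The set in (3.5) thus meets this line in a set of length at most $C(t/\Delta(y))^{1/n}$.

The mean $\bar s(y)$ of the roots is linear in $y$, and

$$D(y+se)=D(e)\sum_{k=0}^na_k(y)(s-\bar s(y))^{n-k},$$

where $a_k$ is a form of degree $k$ with $|a_k|\le C\Delta^k$. As the pure power case is excluded, $a_k\not\equiv0$ for some $k\ge1$. By Lemma 2.4(a), the set $\{y\in U_1\cap e^\perp\mid\Delta(y)\le\tau\}$ has measure $O(\tau)$. Since $n\ge2$, the function $\Delta^{-1/n}$ is integrable on $U_1\cap e^\perp$, and (3.5) follows.

*Item (d).* By item (b), we may assume $m\ge2$. Lemma 2.2(a) applies with $b=2\beta(w)$ and $\rho=c/\beta(w)$, and gives $\sigma=c/\beta(w)^2$. By (2.6), we can take

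$$\bar\kappa(\theta)=(1+1/\|\pi\|)\beta(\theta)^2+(\|\pi\|+1/\|\pi\|)\beta(w)^2.$$

Set $\bar\kappa=0$ outside $\Omega$. Regard $T=(T_1,\dots,T_m)$ as a variable tuple of symmetric matrices, with the Frobenius norm. For fixed $R>0$ and $\gamma\in(0,1/2)$, we prove that

$$\int_{\|T\|\le R}\bar\kappa(\theta)^\gamma\,dT\le C\quad\text{for almost all }\theta\in\Sigma.\tag{3.6}$$

From here on, constants depend only on $n$, $R$ and $\gamma$. Taking rational $R$ and $\gamma$ and using Tonelli's theorem, we then obtain that for almost every $T$, $\bar\kappa\in\mathcal W_\gamma$ for all $\gamma<1/2$.

Put $a\odot y=(ay^\top+ya^\top)/2$. Then $T_i[a,y]=\langle T_i,a\odot y\rangle$, and

$$\|a\|\|y\|/\sqrt2\le\|a\odot y\|\le\|a\|\|y\|.$$

The $i$th column of $B(a)^{-1}$ has norm $1/|T_i[a,y]|$, where $y\in N$ is a unit vector annihilated by the other rows of $B(a)$. This $y$ does not depend on $T_i$. If $m=n$, then $\bar\kappa\le C\beta(\theta)^2$. In that case (3.6) follows by integrating the $i$th column first in $T_i$, because $2\gamma<1$.

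Let $m<n$ and $t=\|\theta_1\|>0$. Put $e=\theta_1/t$ and $V=N\oplus\mathbb Re$. For a unit vector $z\in V$, let

$$\mathcal T_z=\{T\mid\|T\|\le R,\ T[\theta,z]=0\}.$$

The linear Blaschke–Petkantschin formula [10, Theorem 7.2.1] states that, for measurable $f\ge0$ on the $m\times(m+1)$ matrices,

$$\int f(G)\,dG=\mathrm{const}\int_{\|z\|=1}\int_{Gz=0}f(G)\sqrt{\det GG^\top}\,dG\,dz.$$

The linear mapping $T\mapsto G=T[\theta,\cdot]|_V$ is onto, with singular values in $[1/\sqrt2,1]$. Therefore

$$\int_{\|T\|\le R}\bar\kappa^\gamma\,dT\le C\int_{z\in V,\,\|z\|=1}\int_{\mathcal T_z}\bar\kappa^\gamma\,dT\,dz.\tag{3.7}$$

For a unit vector $a$, let $d(a)$ be the distance from $\theta\odot z$ to the subspace $\{a\odot y\mid y\in N\}$. For unit $y\in N$, the functional $T_i\mapsto T_i[a,y]$ has norm at least $d(a)/\sqrt2$ on the hyperplane $T_i[\theta,z]=0$. The same integration in $T_i$ gives

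$$\int_{\mathcal T_z}\beta(a)^{2\gamma}\,dT\le Cd(a)^{-2\gamma}.\tag{3.8}$$

Changing the sign of $z$ and discarding a null set, we may assume that $\tau=\langle z,e\rangle>0$ and $\delta=|\tau-t|>0$. For $T\in\mathcal T_z$ with $D(\theta)\ne0$,

$$\pi(\theta)=(\tau\theta-tz)/(2\tau).$$

Indeed, this vector lies in $N$, and $B(\theta)$ maps it to $H(\theta)$. In particular, $\pi$ and $w$ do not depend on $T\in\mathcal T_z$.

Let $g_\pm=\|\tau\theta\pm tz\|$. Then $\|\pi\|=g_-/(2\tau)$, and

$$\delta\le g_\pm\le2\tau+\delta,\qquad g_+g_-\ge\tau\delta,$$

the latter because $g_+^2+g_-^2\ge2\tau^2$. Moreover, $d(\theta)\ge\tau/\sqrt2$, since $\|z-y\|\ge\tau$ for $y\in N$. Also $d(w)\ge\|(\theta\odot z)e\|=g_+/2$, since $(w\odot y)e=0$ for $y\in N$. By (3.8), the inner integral in (3.7) is at most

$$C\left[\left(1+\frac\tau{g_-}\right)\frac1{\tau^2}+\left(\frac{g_-}\tau+\frac\tau{g_-}\right)\frac1{g_+^2}\right]^\gamma\le C\left(\tau^{-2\gamma}+|\tau-t|^{-2\gamma}\right).$$

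The unit sphere of $V$ has dimension $m\ge2$, so the coordinate $\tau$ has a bounded density on it. As $2\gamma<1$, the outer integral is bounded uniformly in $t$. This proves (3.6). ∎

**Remark 3.1** Given $M\ge0$ and $\omega\equiv0$, the constant in (3.2) can be chosen so that $x$ is good whenever $\|x-a\|\le M\|a\|^2$ for some $a\in S$. This follows from Lemma 2.3, and in item (c) directly from (2.3). By decreasing $c_0$ in Lemma 2.1, we can also keep all iterates in any prescribed neighborhood of $0$.

## 4 Sharpness of the exponents

We say that a method *fails with exponent $\gamma$* if, for all small $r$, the ball $U_r$ contains a set of volume at least $cr^{n+\gamma}$ from which the method generates no sequence converging to $0$. No convergence domain $S$ can then satisfy $\mu_S(r)=o(r^\gamma)$.

**Theorem 4.1** *In each of the following cases, there exist $\Phi\in C^\infty$ and $\omega$ satisfying (A1)–(A3) and $\Pi\omega(x)=O(\|x\|^3)$, for which the pNM fails with exponent $\gamma$.*

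*(a) $m<n$ and $\gamma=2/(m^2+5m-2)$. This equals $1/2$ for $m=1$ and $1/6$ for $m=2$.*

*(b) $m=n\ge2$ and $\gamma=1/n$.*

*(c) $3\le m<n$ and $\gamma=4/(m^2-m+6)$, with $\omega\equiv0$.*

*(d) $2\le m\le n$ and $\gamma=1/2$, with $T$ prescribed arbitrarily in a certain nonempty open set.*

**Proof.** Write $x=(u,v)\in\mathbb R^{n-m}\times\mathbb R^m$, where $u$ is absent if $m=n$. In this proof, subscripts denote coordinates, and $\omega=0$ wherever it is not specified.

For $m=1<n$, take $\Phi(x)=(u,v^2/2)$ and a unit vector $e\in\mathbb R^{n-1}$. Put $\omega(x)=(\|x\|^2e,-v^2/2)$ if $0<v^2\le\|x\|^3$, and $\omega(x)=(0,\|x\|^3)$ if $v=0$. A point of the first kind is mapped to $(\|x\|^2e,0)$, where (1.2) has no solution. Such points occupy volume at least $cr^{n+1/2}$ in $U_r$.

From now on $m\ge2$. Except in (c), we take $\Phi(x)=(u,H(x))$ with $H$ quadratic, and $\omega$ with values in $Y$, which we identify with $\mathbb R^m$. The next iterate is then $(0,v^+)$, where

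$$B(x)v^+=H(x)+\omega(x).\tag{4.1}$$

On $Z=\{x\in N\setminus\{0\}\mid D(x)=0\}$, we always choose $\omega(x)\notin\operatorname{im}B(x)$ with norm $\|x\|^3$. Since $H(x)=B(x)x/2$ on $N$, the iteration breaks down on $Z$.

*Items (a) and (b).* With $u_1=0$ if $m=n$, let

$$H_1=\tfrac12v_1^2-u_1v_2,\qquad H_2=v_1v_2,\qquad H_j=v_1v_j-\tfrac12v_{j-1}^2\quad(3\le j\le m).\tag{4.2}$$

Then $D|_N=v_1^m$, so (A2) holds. Suppose that all $v_j>0$, $u_1\ge0$, and $\omega(x)=(-\zeta,0,\dots,0)$ with $\zeta\ge0$. For $z=v^+-v/2$, system (4.1) becomes

$$v_1z_1-u_1z_2=-\tfrac12u_1v_2-\zeta,\qquad v_1z_2=-v_2z_1,\qquad v_1z_j=v_{j-1}z_{j-1}-v_jz_1\quad(j\ge3).$$

With $\tau=(u_1v_2/2+\zeta)/(v_1^2+u_1v_2)$, its unique solution satisfies

$$v_1^+=\left(\tfrac12-\tau\right)v_1,\qquad v_j^+\ge\frac{v_j}2+\tau v_2\prod_{i=2}^{j-1}\frac{v_i}{v_1}\quad(2\le j\le m).\tag{4.3}$$

At points of $N$ with all $v_j>0$, we set $\zeta=\min\{v_1^2/2,v_m^3\}$ and

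$$K(v)=v_1^{-m}\,v_m^2\,v_2\prod_{i=2}^{m-1}v_i.$$

We claim that the method fails from such a point if $K(v)\ge1$. If $\zeta=v_1^2/2$, the next iterate is in $Z$. Otherwise, (4.3) gives

$$0<v_1^+\le v_1/2,\qquad v_j^+\ge v_j/2\ \ (j\ge2),\qquad v_m^+\ge K(v)v_m\ge v_m.$$

Hence $K(v^+)\ge K(v)\ge1$. By induction, either the iteration breaks down or its last coordinate never decreases. This proves the claim.

Now start with $v_1\in[\delta r/2,\delta r]$, where $\delta\le1$, and with all other coordinates in $[r,2r]$. This box has volume $\delta r^n/2$ and lies in $U_{2\sqrt nr}$. If $m=n$, then $K(v)\ge r\delta^{-m}$, and the choice $\delta=r^{1/n}$ proves (b).

If $m<n$, the first step has $\zeta=0$ and $1/4\le\tau<1/2$. By (4.3),

$$0<v_1^+\le\delta^3r,\qquad v_j^+\ge r\delta^{2-j}/4\quad(j\ge2).\tag{4.4}$$

Thus $K(v^+)\ge cr\delta^{-q}$, where

$$q=3m+2(m-2)+\frac{(m-2)(m-3)}2=\frac{m^2+5m-2}2.$$

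Taking $\delta$ to be a small multiple of $r^{1/q}$ proves (a).

*Item (c).* Let $l=m-1\ge2$ and $x=(u,h,v)\in\mathbb R^{n-m}\times\mathbb R\times\mathbb R^l$. Define $H$ by (4.2) with $l$ in place of $m$. On $U_1$, set

$$\Phi(x)=(u,\ h^2/2,\ H_1-2h^3,\ H_2,\dots,H_l).$$

Extend $\Phi$ smoothly so that it is a nonzero constant outside $U_2$. Inside $U_1$, a Newton step gives $u^+=0$, $h^+=h/2$, and (4.3) with $\zeta=h^3$.

Use the same box, with $\delta$ a small multiple of $r^{4/(l^2+l+6)}$. For small $r$ we have $v_1^2>2h^3$, so $1/4\le\tau<1/2$ and (4.4) still holds. The recursion for $z_j$ shows that the first iterate has norm $O(r\delta^{2-l})=o(1)$. In the second step, $\tau=(h/2)^3/(v_1^+)^2$. By (4.3) and (4.4), the last coordinate of the second iterate is at least

$$cr^2\delta^{-3l-(l-2)(l-3)/2}=cr^2\delta^{-(l^2+l+6)/2}>2.$$

The Newton equation has no solution there. Since $l^2+l=m^2-m$, item (c) follows.

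*Item (d).* Consider those $T$ for which there exist $w\in Z$ and $z\in N$ such that

$$B(w)z=0,\qquad D'(w)z\ne0,$$

and, if $m<n$, the operator $T[w,\cdot]:\mathbb R^n\to Y$ is onto. Here $B(w)$ has rank $m-1$, and the implicit function theorem shows that these $T$ form an open set. The set is nonempty: take $H_1=v_1^2+u_1v_2$, $H_j=v_j^2$ for $j\ge2$, and $w=(0,1,\dots,1)\in N$.

Near $w$, the set $Z$ is a smooth hypersurface in $N$, with a smooth transversal field $z(y)\in\ker B(y)$. So $v=y+sz(y)$, with $y\in Z$, defines local coordinates $(y,s)$ on $N$, and

$$B(v)(y-v)=-s^2T[z(y),z(y)].\tag{4.5}$$

For $v\in N$ with $D(v)\ne0$, set $\omega(v)=B(v)(y-v)/2$ whenever some $y\in Z$ makes the norm of this vector at most $\|v\|^3$. By (4.1), the next iterate is then $y/2\in Z$. By (4.5), the method breaks down from $rv$ whenever $v$ is near $w$ and $|s(v)|\le cr^{1/2}$. This proves (d) for $m=n$.

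If $m<n$, the level set $\{H=H(w)\}$ is a manifold near $w$, and $z$ is tangent to it. Since $D'(2w)z\ne0$, it contains a point $x'$ such that $\hat x=w+x'$ satisfies $D(\hat x)\ne0$. The equality $H(\hat x-w)=H(w)$ means that $\pi(\hat x)=w$. Differentiating $B(x)\pi(x)=H(x)$ at $\hat x$ along $z$, and using $B(z)w=0$, we get $\pi'(\hat x)z=z$.

So $s\circ\pi$ vanishes at $\hat x$ and has a nonzero gradient there. The points $x\notin N$ near $\hat x$ with $|s(\pi(x))|\le cr^{1/2}$ thus have volume at least $cr^{1/2}$. For each of them, the method maps $rx$ to $r\pi(x)$ and then breaks down. ∎

## 5 Transformations of variables and of equations

We return to the two methods studied in [5]. First, let $\varphi$ be a $C^2$-diffeomorphism of a neighborhood of $\bar z$ onto a neighborhood of $0$, with $\varphi(\bar z)=0$. The method with transformed variables runs the NM for $\Psi=\Phi\circ\varphi$ from $z^0=\varphi^{-1}(x^0)$, and returns $x^k=\varphi(z^k)$.

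By affine invariance of the NM, we may assume that $\bar z=0$ and $\varphi'(0)=I$. Then $\Psi'(z)=\Phi'(\varphi(z))\varphi'(z)$ shows that $\Psi$ inherits (A1) and (A2), with the same $A$ and $T$. Also, $\varphi$ and $\varphi^{-1}$ differ from the identity by terms of second order. Theorem 3.1 and Remark 3.1, applied to $\Psi$, give the following refinement of [5, Proposition 3.2].

**Proposition 5.1** *Let (A1) and (A2) hold, let $\varphi$ be as above, and let $\gamma$ be given by any applicable item of Theorem 3.1. Then the method with transformed variables is well defined and converges to $0$ with ratio $1/2$ from a starlike, asymptotically dense set $S$ with $\mu_S(r)=O(r^\gamma)$.*

Next, let $\psi$ be a $C^2$-diffeomorphism between neighborhoods of $0$, with $\psi(0)=0$, and consider the NM for $\psi\circ\Phi$. Viewed as a pNM for $\Phi$, it may violate the last condition in (A3). For this reason [5, Proposition 4.2] gives only a truncated cone of starting points. We change the reference equation instead.

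Multiplying $\psi$ by a constant matrix does not alter the iterates, so assume that $\psi'(0)=I$. Let $\tilde\psi(y)=y+\frac12\psi''(0)[y,y]$ and $\tilde\Phi=\tilde\psi\circ\Phi$. Then $\tilde\Phi$ satisfies (A1) with the same $A$, and with $T$ replaced by $T+\Pi\psi''(0)[A\cdot,A\cdot]$. This leaves $B$ unchanged, so (A2) persists.

With $y=\Phi(x)$, the Newton equation for $\psi\circ\Phi$ is equivalent near $0$ to (1.2) for $\tilde\Phi$, with

$$\omega(x)=\tilde\psi(y)-\psi(y)-\big(\tilde\psi'(y)-\psi'(y)\big)\psi'(y)^{-1}\psi(y)=o(\|y\|^2).$$

Since $y=O(\|x_1\|+\|x\|^2)$, condition (A3) holds. If $\psi''(y)-\psi''(0)=O(\|y\|)$, then $\omega(x)=O(\|x\|^3)$. Theorem 3.1 now yields our last result.

**Proposition 5.2** *Let (A1) and (A2) hold, and let $\psi$ be as above. Then the NM for $\psi\circ\Phi$ is well defined and converges to $0$ with ratio $1/2$ from a starlike, asymptotically dense set $S$ with $\mu_S(r)\to0$ as $r\to0$. If also $\psi''(y)-\psi''(0)=O(\|y\|)$, then $S$ can be chosen with $\mu_S(r)=O(r^\gamma)$, where $\gamma$ is given by any applicable item among (a)–(c) of Theorem 3.1.*

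For smoother $\Phi$ and $\psi$, the first assertion also follows by applying [3, Theorem 6.1] to $\psi\circ\Phi$.

## References

[1] J.-P. Demailly and J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. Ann. Sci. École Norm. Sup. 34 (2001), 525–556.

[2] A. Fischer, A.F. Izmailov, and M. Jelitte. Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives. Optimization Online, 2023.

[3] A. Griewank. Starlike domains of convergence for Newton's method at singularities. Numer. Math. 35 (1980), 95–111.

[4] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. 167 (2018), 355–379.

[5] A.F. Izmailov and M.V. Solodov. Transformations of variables and transformations of equations via the perturbed Newton method framework. Manuscript, February 7, 2025.

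[6] C.T. Kelley and Z.Q. Xue. Inexact Newton methods for singular problems. Optim. Methods Softw. 2 (1993), 249–267.

[7] F. Mannel. On the convergence of Broyden's method and some accelerated schemes for singular problems. arXiv:2111.12393.

[8] C. Oberlin and S.J. Wright. An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems. Math. Program. 117 (2009), 355–386.

[9] M. Saito. On real log canonical thresholds. arXiv:0707.2308.

[10] R. Schneider and W. Weil. Stochastic and Integral Geometry. Springer, Berlin, 2008.

[11] S.S.-S. Wang. A Jacobian criterion for separability. J. Algebra 65 (1980), 453–494.
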